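# Optimal Subspace Learning from Few Attributes per Example via Spectral Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis when the learner may read only $r$ of the $d$ attributes of each example and may choose which ones. Gonen, Rosenbaum, Eldar and Shalev-Shwartz introduced this problem, and its sample complexity has remained undetermined. We show that, for arbitrary distributions on the unit ball, learning a $k$-dimensional subspace with excess loss $\varepsilon$ takes
$$\Theta\left(\frac{k}{\varepsilon^2}+\frac{kd}{r\varepsilon}+\frac{k^2d}{r^2\varepsilon^2}\right)$$
examples. This holds with universal constants for all $2\le r\le d$, all $k\le d/2$ and all $\varepsilon$ below a universal constant. A new efficient algorithm, called SHALE, attains the upper bound. The lower bound holds even if the learner adapts its queries within each example. In particular, order $\sqrt{kd}+\varepsilon d$ attributes per example are necessary and sufficient to match the sample complexity under full information.

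## I. Introduction

Principal component analysis (PCA) summarizes a distribution by the low-dimensional subspace closest to it in mean square. Its usual analysis assumes that every example is seen in full. When each attribute requires a separate medical test, sensor reading or survey question, only a few attributes of an example can be collected. Often, however, the learner can decide which ones.

This paper determines how many examples such a learner needs. We work in the *active* model of Gonen et al. [1]. Examples come from an unknown distribution on the unit ball of $\mathbb R^d$, and the learner reads at most $r$ coordinates of each. No eigengap, incoherence or low-rank structure is assumed.

With full information the sample complexity is of order $k/\varepsilon^2$. If attributes are revealed at random, it is of order $(d/r)^2k/\varepsilon^2$ [1]. For the active model, [1] gives a bandit-type algorithm whose bound for small $\varepsilon$ is $(d/r)/\varepsilon^2$ times factors in $k$ and $\log d$. To our knowledge, the optimal dependence on $(d,k,r,\varepsilon)$ has been open since.

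### A. Main Contributions

We propose *Spectral Halving with Leverage sampling* (SHALE). From $m$ examples, it achieves expected excess loss of order at most
$$\sqrt{\frac km}+\frac{kd}{rm}+\frac kr\sqrt{\frac dm}.\tag{1}$$
We also prove that no learner does better. A learner that sees an $r/d$ fraction of the data might be expected to pay a factor $d/r$ in sample size. By (1), the true factor can be much smaller, and it can also be larger.

The main technical tool is a matrix analogue of median elimination for bandits. It halves the dimension of a candidate subspace while nearly preserving the best $k$-dimensional subspace inside it. The analysis needs only second moments of the estimation error along fixed vectors. It never bounds the spectral norm of the error, which is why (1) has no logarithm.

Section II states the problem and Section III describes the algorithm. Section IV gives the main results, and Section V treats two variants. Section VI proves the upper bound. The lower bound and the technical lemmas are proved in the appendices.

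### B. Related Works

**PCA with missing entries.** Distribution-free bounds under full information go back to [2]. Covariance and subspace estimation from randomly missing entries are analyzed in [3], [4]. One-sided matrix completion [5], [6] concerns low-rank data with as few as two random entries per row. In these works the learner does not choose what to observe.

**Chosen observations.** The closest work is [1]. Linear prediction from a few chosen attributes is studied in [8], [9]. In bandit PCA [7] the learner observes a quadratic form along an arbitrary direction, which is a different kind of feedback.

**Techniques.** Unbiased estimates from sampled attributes appear in [1], [8]. Sampling by estimated second moments appears in [9], and sampling by estimated leverage scores in [10]. The halving schedule follows median elimination [11]. Lemma B.1 adapts the classical Fourier argument for operator Lipschitz functions [12]. Our lower bound controls mutual information through a log-Sobolev inequality, as in [14], and sums coordinate-wise divergences over an interactive protocol, as in [15].

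### C. Notations

We write $X\lesssim Y$ if $X\le cY$ for a universal constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. For a symmetric operator $S$, $\lambda_i(S)$ is its $i$th largest eigenvalue, $f_k(S):=\sum_{i\le k}\lambda_i(S)$, and $S_+$ is its positive part. For a subspace $W$, $P_W$ is the orthogonal projector onto $W$, and $S_W:=P_WSP_W$ is viewed as an operator on $W$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbf 1$ is the all-one vector.

## II. Problem Setup

Let $\mathcal D$ be a distribution on $\{x\in\mathbb R^d:\|x\|\le1\}$ and let $C:=\mathbb E[xx^\top]$, so that $\operatorname{tr}C\le 1$. The *excess loss* of a rank-$k$ orthogonal projector $\Pi$ is
$$\mathcal L(\Pi):=\mathbb E\|x-\Pi x\|^2-\min_{\Pi'}\mathbb E\|x-\Pi'x\|^2=f_k(C)-\langle\Pi,C\rangle\in[0,1],$$
where the minimum is over rank-$k$ orthogonal projectors.

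**Definition 2.1 (Active learner).** An active learner receives independent examples $x_1,\dots,x_m\sim\mathcal D$ one at a time and reads at most $r$ coordinates of each. Every query may depend on internal randomness and on all values read so far, including values from the current example. The learner then outputs a rank-$k$ projector $\hat\Pi$.

The minimax risk is $\mathcal R(m):=\inf_{\text{learners}}\sup_{\mathcal D}\mathbb E\,\mathcal L(\hat\Pi)$. The sample complexity $m^*(\varepsilon)$ is the least $m$ with $\mathcal R(m)\le\varepsilon$. Learning is impossible for $r=1$ [1], so we assume $2\le r\le d$.

## III. Algorithm Description

SHALE maintains a subspace $W$, initially $\mathbb R^d$, and repeatedly halves its dimension $D$. We describe its three components and then combine them. Fix a partition of the $d$ coordinates into $B:=\lceil d/r\rceil$ blocks of size at most $r$.

*1) Estimation on a subspace.* For thresholds $\tau\in[0,1]^d$, define the clipped example $y$ by $y_i:=x_i\,1\{|x_i|\le\tau_i\}$, and put $\Gamma:=\mathbb E[yy^\top]$. The choice $\tau=\mathbf 1$ gives $\Gamma=C$.

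The routine $\mathsf{Est}(W,\tau,N)$ estimates $\Gamma_W$ from at most $N$ fresh examples, where $N>0$ is real. It returns $0$ if $N<2$ or $\tau=0$. Otherwise it proceeds as follows.

- For each block, read that block on $\nu:=\lfloor N/(2B)\rfloor$ examples. Let $\omega_i$ be $\tau_i^2$ plus the sum of the $\nu$ observed values of $y_i^2$. With $\Omega:=\sum_i\omega_i$, define the distribution
$$q_i:=\frac12\left(\frac{(P_W)_{ii}}{D}+\frac{\omega_i}{\Omega}\right).$$
- Let $h:=\lfloor r/2\rfloor$. For each of $\lfloor N/2\rfloor$ further examples, draw $i_1,\dots,i_{2h}$ independently from $q$, read these coordinates, and form
$$a:=\frac1h\sum_{l=1}^{h}\frac{y_{i_l}}{q_{i_l}}e_{i_l},\qquad b:=\frac1h\sum_{l=h+1}^{2h}\frac{y_{i_l}}{q_{i_l}}e_{i_l}.$$
- Return the average of $\frac12P_W(ab^\top+ba^\top)P_W$ over these examples.

The accuracy of the routine will be expressed through
$$\beta:=\frac{28D}{rN},\qquad \alpha^2:=\frac{24\beta}{r}\left(1+\frac{\|\tau\|^2d}{rN}\right).\tag{2}$$

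*2) Coarse halving.* Given an estimate $\hat S$ on $W$, let $W'$ be the span of $\lfloor D/2\rfloor$ eigenvectors of $\hat S$ with the largest absolute eigenvalues. This step may lose directions of variance $O(1/D)$, so we use it only while $D$ is large.

*3) Fine halving.* When that loss is unaffordable, we also keep a filtered copy of the leading eigenvectors. The filters remove components of low true variance that noise has mixed into them.

Fix a piecewise polynomial $C^3$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,3]$. Given $\alpha>0$ and independent estimates $\hat S_0,\hat S_1,\dots$ on $W$, do the following.

- Let $p:=\lfloor D/4\rfloor$, let $V$ be the span of the top $p$ eigenvectors of $\hat S_0$, and let $\theta:=\lambda_p(\hat S_0)$.
- Let $\eta_l:=2^l\alpha$, and let $L$ be the number of integers $l\ge1$ with $\eta_l\le\theta$. For $1\le l\le L$, put
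$$\chi_l(t):=\chi\big((\theta-t)/\eta_l\big),\qquad F_l:=I-\chi_l(\hat S_l).$$
- Return any $W'\subseteq W$ of dimension $\lfloor D/2\rfloor$ that contains both $V$ and $F_L\cdots F_1V$.

**Algorithm 1 (SHALE).** Put $M:=\lfloor m/4\rfloor$ and $n:=\lfloor M/B\rfloor$. If $n<16k$, output any rank-$k$ projector. Otherwise set $W:=\mathbb R^d$ and run four phases.

1. Read each block on $n$ examples. Let $\tau_i$ be the largest observed value of $|x_i|$.
2. For $j=0,1,\dots$, while $D>\max\{n,r\}$: replace $W$ by its coarse halving, using $\mathsf{Est}(W,\tau,2^{-j/4}M/7)$.
3. For $j=0,1,\dots$, while $D>\max\{8k,r\}$: replace $W$ by its fine halving, using $\hat S_l=\mathsf{Est}(W,\mathbf 1,2^{-(j+l)/4}M/49)$ and the value $\alpha$ that (2) assigns to $\hat S_0$.
4. Output the projector onto the top $k$ eigenvectors of $\mathsf{Est}(W,\mathbf 1,M)$.

Since $\sum_{j\ge0}2^{-j/4}<7$, each phase uses at most $M$ examples. The dimensions are deterministic and never fall below $k$.

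**Remark 3.1 (Running time).** There are at most $\log_2d$ halvings. By (2) and (7) below, each fine halving has $\mathbb EL\lesssim\log m$. SHALE therefore uses $O(\log d\,\log m)$ eigendecompositions in expectation, and its remaining work is polynomial. It never adapts within an example.

## IV. Main Results

### A. Performance of SHALE and Its Optimality

**Theorem 4.1 (Upper bound).** *For all $2\le r\le d$, $1\le k\le d$, $m\ge1$ and every $\mathcal D$, the output of SHALE satisfies*
$$\mathbb E\,\mathcal L(\hat\Pi)\lesssim\sqrt{\frac km}+\frac{kd}{rm}+\frac kr\sqrt{\frac dm}.$$

**Theorem 4.2 (Lower bound).** *For all $2\le r\le d$, $1\le k\le d/2$ and $m\ge1$,*
$$\mathcal R(m)\gtrsim\min\left\{1,\ \sqrt{\frac km}+\frac{kd}{rm}+\frac kr\sqrt{\frac dm}\right\}.$$

The proofs are in Section VI and Appendix A. Solving for $m$ gives the sample complexity.

**Corollary 4.1.** *There is a universal $\varepsilon_0>0$ such that, for $2\le r\le d$, $1\le k\le d/2$ and $0<\varepsilon\le\varepsilon_0$,*
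$$m^*(\varepsilon)\asymp\frac{k}{\varepsilon^2}\left(1+\frac{\varepsilon d}{r}+\frac{kd}{r^2}\right).\tag{3}$$

### B. Comparison with Literature

**Remark 4.1 (When partial information is free).** The factor in parentheses in (3) is the price of partial information. It is bounded exactly when $r\gtrsim\sqrt{kd}+\varepsilon d$. For example, take $k=1$, $r=\sqrt d$ and $\varepsilon\le1/\sqrt d$. Random attributes cost a factor $d$, and a price linear in $d/r$ would be $\sqrt d$. SHALE pays a constant.

**Remark 4.2 (Earlier bounds).** The right side of (3) is always $O((d/r)^2k/\varepsilon^2)$. For constant $k$, it is smaller than $(d/r)/\varepsilon^2$ by a factor of order $\min\{r,\,d/r,\,1/\varepsilon\}$. For $k\gg r$, it shows that a price of $d/r$ is unattainable.

**Remark 4.3 (Two attributes).** For $r=2$ we obtain $m^*\asymp k^2d/\varepsilon^2$. Cao, Liang and Valiant [5] use order $k^2d\log d$ rows for one-sided completion of a rank-$k$ matrix, and support the factor $k^2$ by experiments. In the distribution-free active model, (3) proves that $k^2$ is necessary and that the logarithm is not. Our hard distributions are not exactly low-rank, so Theorem 4.2 does not formally apply to their model.

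## V. Model Extensions

### A. Non-Adaptive Learners

Call a learner *non-adaptive* if it fixes all its query sets, possibly at random, before seeing any data. The passive lower bound of [1] extends to these learners, so the improvement in (3) requires adaptivity. We include the proof because its case $r=d$ is used for Theorem 4.2.

**Proposition 5.1.** *If $k\le d/2$, every non-adaptive learner has $\sup_{\mathcal D}\mathbb E\,\mathcal L(\hat\Pi)\gtrsim\min\{1,(d/r)\sqrt{k/m}\}$.*

*Proof.* Put $\delta:=\frac14\min\{1,(d/r)\sqrt{k/m}\}$. Draw $k$ disjoint pairs of coordinates $\{i_j,i_j'\}$ and a vector $\sigma\in\{\pm1\}^k$ uniformly at random. Let $g_j^\pm:=(e_{i_j}\pm e_{i_j'})/\sqrt2$. An example is a uniform random sign times $g_j^\pm$, where $g_j^\pm$ is chosen with probability $(1\pm\delta\sigma_j)/(2k)$.

Then $f_k(C)=(1+\delta)/2$. With $t_j:=\|\hat\Pi g_j^+\|^2-\|\hat\Pi g_j^-\|^2\in[-1,1]$, the identity $\operatorname{tr}\hat\Pi=k$ gives
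$$\mathcal L(\hat\Pi)\ge\frac{\delta}{2k}\sum_j(1-\sigma_jt_j).$$

Let $N_j$ count the query sets that contain the whole $j$th pair, so $\mathbb EN_j\le mr^2/d^2$. Flipping $\sigma_j$ changes the law of only these $N_j$ observations. Each contributes at most $\frac\delta k\log\frac{1+\delta}{1-\delta}\le4\delta^2/k$ to the Kullback–Leibler (KL) divergence. By Pinsker's inequality, $\mathbb E[\sigma_jt_j]\le\mathbb E\sqrt{2\delta^2N_j/k}\le1/2$. Hence $\mathbb E\,\mathcal L(\hat\Pi)\ge\delta/4$. ∎

### B. Guarantees with High Probability

**Corollary 5.1.** *In the setting of Corollary 4.1 and for $\delta\in(0,1)$, excess loss at most $\varepsilon$ is achieved with probability $1-\delta$ from $O(m^*(\varepsilon)\log^2(2/\delta))$ examples.*

*Proof.* Run SHALE $J=\lceil\log_2(2/\delta)\rceil$ times with expected loss at most $\varepsilon/4$. With probability at least $1-\delta/2$, some run has loss at most $\varepsilon/2$.

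For each output subspace $W$, the trace of $\mathsf{Est}(W,\mathbf 1,N)$ estimates $\langle P_W,C\rangle$. By Lemma 6.1(a), its mean squared error is $O(k(1+k/r)^2/N)$. Some $N\lesssim m^*(\varepsilon)$ therefore gives error at most $\varepsilon/4$ with probability $3/4$. Take the median of $O(\log(2J/\delta))$ such estimates for each run, and select the run with the largest median. ∎

## VI. Proof of the Upper Bound

### A. Second-Moment Bounds and Halving Lemmas

Let $S\succeq0$ be an operator on $W$. Call a random symmetric operator $\hat S$ on $W$ *$(\alpha,\beta)$-accurate for $S$* if
$$\mathbb E\|(\hat S-S)v\|^2\le\alpha^2\|v\|^2+\beta\langle v,Sv\rangle\quad\text{for every fixed }v\in W.\tag{4}$$
The inequality extends to complex $v$ by separating real and imaginary parts. If $\operatorname{tr}S\le1$ and $\beta\le D\alpha^2$, summing (4) over an orthonormal basis gives
$$\mathbb E\|\hat S-S\|_F^2\le2D\alpha^2.\tag{5}$$

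The next three lemmas are proved in Appendix B.

**Lemma 6.1 (Estimation).** *Let $\hat S=\mathsf{Est}(W,\tau,N)$.*

*(a) If $N\ge2$, then $\mathbb E\|\hat S-\Gamma_W\|_F^2\lesssim(1+D/r)^2/N$.*

*(b) If $D\ge r$, then $\hat S$ is $(\alpha,\beta)$-accurate for $\Gamma_W$ with the parameters in (2), and $\beta\le D\alpha^2$.*

In the following two lemmas, $S\succeq0$, $\operatorname{tr}S\le1$ and $0<\beta\le D\alpha^2$.

**Lemma 6.2 (Coarse halving).** *Let $D\ge4$ and let $\hat S$ be $(\alpha,\beta)$-accurate for $S$. For every fixed $w\in W$ with $ww^\top\preceq S$, coarse halving satisfies*
$$\mathbb E\|w-P_{W'}w\|^2\lesssim\alpha+\beta+1/D.$$

**Lemma 6.3 (Fine halving).** *Let $D>8k$. Let $\hat S_0,\hat S_1,\dots$ be independent, with $\hat S_l$ being $(2^{l/4}\alpha,2^{l/2}\beta)$-accurate for $S$. Then fine halving satisfies*
$$\mathbb E\big[f_k(S)-f_k(S_{W'})\big]\lesssim k(\alpha+\beta).$$

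### B. Proof of Theorem 4.1

Put
$$\gamma:=\frac d{rm}+\frac1r\sqrt{\frac dm}.$$
We must show that $\mathbb E\,\mathcal L(\hat\Pi)\lesssim\sqrt{k/m}+k\gamma$. If $n<16k$, then $m\le128kd/r$, and the claim follows from $\mathcal L\le1$. Otherwise $M\asymp m$ and $n\asymp mr/d$, so $1/n\lesssim\gamma$.

Let $U$ and $U'$ be the subspaces at the end of Phases 2 and 3. Then
$$\mathcal L(\hat\Pi)=\underbrace{f_k(C)-f_k(C_U)}_{\text{(Q1)}}+\underbrace{f_k(C_U)-f_k(C_{U'})}_{\text{(Q2)}}+\underbrace{f_k(C_{U'})-\langle\hat\Pi,C\rangle}_{\text{(Q3)}}.$$
Every round uses fresh examples, so we may apply the lemmas conditionally on the past.

*1) Bound on (Q1).* Let $(\lambda_i,u_i)_{i\le k}$ be the top eigenpairs of $C$. The matrices $P_UCP_U$ and $C^{1/2}P_UC^{1/2}$ have the same eigenvalues, so $f_k(C_U)\ge\sum_{i\le k}\lambda_i\|P_Uu_i\|^2$. Thus
$$\text{(Q1)}\le\sum_{i\le k}\big\|(I-P_U)\sqrt{\lambda_i}\,u_i\big\|^2.\tag{6}$$

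Fix $i$ with $\lambda_i>0$. For a fresh example $x$, let $\xi:=\langle u_i,x\rangle/\sqrt{\lambda_i}$. Then $\mathbb E\xi^2=1$ and $\mathbb E[x\xi]=\sqrt{\lambda_i}u_i$. Write $\sqrt{\lambda_i}u_i=w+w'$, where
$$w:=\mathbb E[y\xi\mid\tau],\qquad w':=\mathbb E[(x-y)\xi\mid\tau].$$

By exchangeability, $\mathbb P(|x_l|>\tau_l)\le1/(n+1)$ for each coordinate $l$. Applying Cauchy–Schwarz in each coordinate and averaging over $\tau$ gives
$$\mathbb E\|w'\|^2\le\sum_l\mathbb E[x_l^2\xi^2]\;\mathbb P(|x_l|>\tau_l)\le\frac1{n+1}\lesssim\gamma.$$

Next, condition on $\tau$. Cauchy–Schwarz gives $ww^\top\preceq\Gamma$. Let $W_0\supset W_1\supset\cdots$ be the subspaces of Phase 2, with dimensions $D_j\le2^{-j}d$. In round $j$, the parameters (2) satisfy
$$\alpha_j^2\lesssim2^{-j/2}\,\frac{d}{r^2m}\left(1+\frac{\|\tau\|^2}{n}\right),\qquad\beta_j\lesssim2^{-3j/4}\frac d{rm}.$$
Also, $\sum_j1/D_j\le2/n$ over the rounds performed.

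Apply Lemmas 6.1(b) and 6.2 with $S=\Gamma_{W_j}$ and the vector $P_{W_j}w$. The components discarded in different rounds are orthogonal, so
$$\mathbb E\big[\|(I-P_U)w\|^2\mid\tau\big]\lesssim\sum_j\left(\alpha_j+\beta_j+\frac1{D_j}\right)\lesssim\gamma\left(1+\frac{\|\tau\|^2}n\right).$$
Bounding each maximum $\tau_l^2$ by a sum gives $\mathbb E\|\tau\|^2\le n\operatorname{tr}C\le n$. With (6), we conclude that $\mathbb E\,\text{(Q1)}\lesssim k\gamma$.

*2) Bound on (Q2).* If Phase 3 performs any round, then $\dim U>r$, and hence $\dim U\le\min\{n,d\}$. Round $j$ therefore has $D_j\le2^{-j}\min\{n,d\}$. Since $\|\mathbf 1\|^2=d$ and $n\le mr/d$, the parameters of $\hat S_0$ in that round satisfy
$$\alpha_j^2\lesssim2^{j/2}\left(\frac{D_j}{r^2m}+\frac{D_jd^2}{r^3m^2}\right)\lesssim2^{-j/2}\frac d{r^2m},\qquad\beta_j\lesssim2^{-3j/4}\frac d{rm}.$$
Dividing $N$ by $2^{l/4}$ multiplies each of $\alpha^2$ and $\beta$ in (2) by at most $2^{l/2}$. So Lemma 6.3 applies in every round, and
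$$\mathbb E\,\text{(Q2)}\lesssim k\sum_j(\alpha_j+\beta_j)\lesssim k\gamma.$$

*3) Bound on (Q3).* Let $\hat S$ be the estimate in Phase 4, and let $\Pi^\circ$ be an optimal rank-$k$ projector for $C_{U'}$. Since $\langle\Pi^\circ-\hat\Pi,\hat S\rangle\le0$,
$$\text{(Q3)}\le\langle\Pi^\circ-\hat\Pi,\,C_{U'}-\hat S\rangle\le\sqrt{2k}\,\|\hat S-C_{U'}\|_F.$$
We have $\dim U'\le\max\{8k,r\}$ and $k\le d$. Lemma 6.1(a) then gives
$$\mathbb E\,\text{(Q3)}\lesssim\sqrt{k/m}\,(1+k/r)\le\sqrt{k/m}+k\gamma.$$

Adding the three bounds proves the theorem. ∎

## VII. Conclusion

We determined the sample complexity of active subspace learning up to universal constants for $k\le d/2$, and gave an efficient algorithm that attains it. The price of reading $r$ attributes per example is of order $1+\varepsilon d/r+kd/r^2$. Adapting across examples can save a polynomial factor, whereas adapting within an example saves at most a further constant. Our lower bound concerns a budget imposed on every example. It does not cover a budget imposed only on average.

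## Appendix A. Proof of Theorem 4.2

A learner that reads every coordinate can simulate any active learner. Proposition 5.1 with $r=d$ therefore gives $\mathcal R(m)\gtrsim\min\{1,\sqrt{k/m}\}$. It remains to prove $\mathcal R(m)\gtrsim\rho$, where
$$\rho:=\min\left\{\frac12,\ \frac1{3000}\max\Big\{\frac{kd}{rm},\ \frac kr\sqrt{\frac dm}\Big\}\right\}.$$

### A. The hard distributions

Let $\sigma$ be uniform on $\{\pm1\}^{d\times k}$. Put $\mu:=\sqrt{\rho/k}$ and $A:=\mu\sigma$, so every row $A_i$ has $\|A_i\|^2=\rho$.

To generate an example, draw $z\sim N(0,I_k)$. Given $z$, draw independent signs $s_1,\dots,s_d$ with
$$\mathbb P(s_i=s\mid z)=\pi(s,\langle A_i,z\rangle),\qquad\pi(s,u):=\frac{2+s\sin u}{4}.$$
The example is the unit vector $x=(s_1,\dots,s_d)/\sqrt d$.

We bound the risk averaged over $\sigma$. We may thus assume that the learner is deterministic and reads exactly $r$ distinct coordinates of each example.

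For $i\ne l$, we have $\mathbb E[s_is_l]=\frac14e^{-\rho}\sinh\langle A_i,A_l\rangle$. Hence, for a scalar $c_\rho$,
$$C=c_\rho I+\frac{e^{-\rho}}{4d}(AA^\top+G),\qquad G_{il}:=\sinh\langle A_i,A_l\rangle-\langle A_i,A_l\rangle.$$
The Schur product theorem gives $G\succeq0$. Moreover, $\operatorname{tr}G=d(\sinh\rho-\rho)\le0.05\,d\rho$. Comparing $\hat\Pi$ with a rank-$k$ projector whose range contains the columns of $\sigma$ yields
$$\mathcal L(\hat\Pi)\ge\frac{\rho e^{-\rho}}4\left(0.95-\frac{\|\hat\Pi\sigma\|_F^2}{kd}\right).\tag{A1}$$

### B. Information in one example

Let $\varphi(s,u):=\partial_u\log\pi(s,u)=s\cos u/(2+s\sin u)$. Direct calculation shows that
$$|\varphi|\le1,\quad|\partial_u\varphi|\le1,\quad\sum_s\pi(s,u)\varphi(s,u)=0,\quad\tfrac14\le\pi\le\tfrac34,\quad|\partial_u^2\pi|\le\tfrac14.$$

Fix $\sigma$ and the history before the current example. The learner's queries now form a decision tree. A transcript $t$ lists the queried indices $i_1,\dots,i_r$ and their signs. Its probability is
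$$P_\sigma(t)=\mathbb E_z\,\ell_t(z),\qquad\ell_t(z):=\prod_{l=1}^r\pi(s_{i_l},\langle A_{i_l},z\rangle).$$
Write $\varphi_l:=\varphi(s_{i_l},\langle A_{i_l},z\rangle)$.

Let $\sigma^{ij}$ be $\sigma$ with entry $(i,j)$ flipped, and let $\Lambda_{ij}(t):=P_{\sigma^{ij}}(t)/P_\sigma(t)\in[1/3,3]$. If $i$ is not queried in $t$, then $\Lambda_{ij}=1$. If $i=i_l$, the flip shifts $\langle A_i,z\rangle$ by $-2\mu\sigma_{ij}z_j$, and Taylor's theorem gives
$$\big|\Lambda_{ij}-1+2\mu\sigma_{ij}\,\mathbb E[z_j\varphi_l\mid t]\big|\le2\mu^2\,\mathbb E[z_j^2\mid t].$$
Therefore, with expectations taken under $\sigma$,
$$\sum_{i,j}\mathbb E(\Lambda_{ij}-1)^2\le8\mu^2\sum_{l=1}^r\mathbb E\big\|\mathbb E[z\varphi_l\mid t]\big\|^2+24rk\mu^4.\tag{A2}$$

We bound each summand in two ways. First, it is at most $\mathbb E\|z\|^2=k$. Second, Gaussian integration by parts for fixed $t$ gives
$$\mathbb E[z\varphi_l\mid t]=\mathbb E\big[\nabla_z\varphi_l+\varphi_l\nabla_z\log\ell_t\ \big|\ t\big],\qquad\nabla_z\log\ell_t=\sum_{l'=1}^r\varphi_{l'}A_{i_{l'}}.$$
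Given $z$, the vectors $\varphi_{l'}A_{i_{l'}}$ are martingale differences, even though the indices are chosen adaptively. Each has squared norm at most $\rho$, so $\mathbb E\|\nabla_z\log\ell_t\|^2\le r\rho$. Also $\|\nabla_z\varphi_l\|^2\le\rho$. Each summand in (A2) is thus at most $2\rho+2r\rho\le3r\rho$.

It follows that the right side of (A2) is at most $48r\rho\min\{1,r\rho/k\}$. For $\Lambda\ge1/3$ we have $-\log\Lambda\le-(\Lambda-1)+3(\Lambda-1)^2$, and $\mathbb E\Lambda_{ij}=1$. Hence
$$\sum_{i,j}\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^{ij}})\le144\,r\rho\min\{1,r\rho/k\}.\tag{A3}$$

### C. Information in all examples

Let $T$ be the full transcript, with law $\bar P_\sigma$. The log-Sobolev inequality on the discrete cube [13] states that, for every real function $g$ and uniform $\sigma$,
$$\mathbb E[g^2\log g^2]-\mathbb E[g^2]\log\mathbb E[g^2]\le\frac12\sum_{i,j}\mathbb E\big(g(\sigma)-g(\sigma^{ij})\big)^2.$$
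Apply it to $g(\sigma)=\bar P_\sigma(T)^{1/2}$ and sum over all values of $T$. The left sides add up to the mutual information $I(\sigma;T)$.

On the right, use $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$ and the chain rule over the $m$ examples. Since (A3) holds for every history,
$$I(\sigma;T)\le72\,mr\rho\min\{1,r\rho/k\}\le kd/40,$$
where the last step follows from the choice of $\rho$.

Finally, fix a rank-$k$ projector $\Pi$. Let $\varsigma$ be a uniform sign vector and $g$ a standard Gaussian vector, both in $\mathbb R^d$. Then
$$\mathbb E\,e^{\|\Pi\varsigma\|^2/4}=\mathbb E\,e^{\langle\Pi g,\varsigma\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi g\|^2/4}=2^{k/2}.$$
The $k$ columns of $\sigma$ are independent, so the Donsker–Varadhan inequality and $k\le d/2$ give
$$\mathbb E\|\hat\Pi\sigma\|_F^2\le4I(\sigma;T)+2k^2\log2\le0.8\,kd.$$
By (A1), $\mathbb E\,\mathcal L(\hat\Pi)\ge\rho/50$. ∎

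## Appendix B. Proofs of Technical Lemmas

### A. Proof of Lemma 6.1

For $D\ge r$, the inequality $\beta\le D\alpha^2$ is immediate from (2). If $\tau=0$, the estimate is exact. If $N<2$ and $D\ge r$, then $\beta\ge1$ and $\|\Gamma_Wv\|^2\le\langle v,\Gamma v\rangle$, so (b) holds.

Assume now that $N\ge2$ and $\tau\neq0$. Coordinates with $\tau_i=0$ have $y_i=0$ and are omitted from the sums below. Given $q$ and $x$, the vectors $a$ and $b$ are independent with mean $y$, and
$$\mathbb E[aa^\top\mid q,x]\preceq yy^\top+\tfrac1h\operatorname{diag}(y_i^2/q_i).$$
Since $q_i\ge(P_W)_{ii}/(2D)$ and $h\ge r/3$, we get $\mathbb E[\|P_Wa\|^2\mid q,x]\le1+6D/r$.

Given $q$, the estimate averages at least $N/4$ independent copies of $X:=\frac12P_W(ab^\top+ba^\top)P_W$, whose mean is $\Gamma_W$. Part (a) follows from $\|X\|_F\le\|P_Wa\|\|P_Wb\|$.

For (b), let $v\in W$. Then
$$\|Xv\|^2\le\tfrac12\big(\|P_Wa\|^2\langle b,v\rangle^2+\|P_Wb\|^2\langle a,v\rangle^2\big).$$
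Using $q_i\ge\omega_i/(2\Omega)$ and $D\ge r$, we obtain
$$\mathbb E\|(\hat S-\Gamma_W)v\|^2\le\beta\left(\langle v,\Gamma v\rangle+\frac6r\sum_iv_i^2\,\mathbb E\frac{\Gamma_{ii}\Omega}{\omega_i}\right).$$

Let $Y_1,\dots,Y_\nu$ be the observed values of $y_i^2$, and let $Y_0$ be an independent copy. Since $Y_0\le\tau_i^2$, exchangeability gives, with the convention $0/0=0$,
$$\mathbb E\frac{\Gamma_{ii}}{\omega_i}\le\mathbb E\frac{Y_0}{Y_0+\dots+Y_\nu}\le\frac1{\nu+1}.$$
The observations of the block containing $i$ contribute at most $\nu$ to $\Omega$. The contribution of the other blocks is independent of $\omega_i$ and has mean at most $\nu$. As $\nu+1\ge Nr/(4d)$,
$$\mathbb E\frac{\Gamma_{ii}\Omega}{\omega_i}\le\frac{\|\tau\|^2+2\nu}{\nu+1}\le4\left(1+\frac{\|\tau\|^2d}{rN}\right).$$
This proves (b). ∎

### B. Proof of Lemma 6.2

Put $\Xi:=\hat S-S$, $Q:=P_W-P_{W'}$ and $g:=\alpha+\beta+1/D$. The norm $\|Q\hat S\|$ is the $(\lfloor D/2\rfloor+1)$th singular value of $\hat S$. By Weyl's inequality, it is at most the sum of the $(\lfloor D/4\rfloor+1)$th singular values of $S$ and $\Xi$. Thus
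$$\|Q\hat S\|\le4/D+2\|\Xi\|_F/\sqrt D,$$
and (5) gives $\mathbb E\|Q\hat S\|^2\lesssim g^2$.

Since $ww^\top\preceq S$, we can write $w=S^{1/2}w_0$ with $\|w_0\|\le1$. The fixed vector $v:=(S+gI)^{-1}w$ then satisfies $\|v\|^2\le1/g$ and $\langle v,Sv\rangle\le1$. From $w=(\hat S-\Xi+gI)v$ we get
$$\|Qw\|\le(\|Q\hat S\|+g)\|v\|+\|\Xi v\|.$$
By (4), $\mathbb E\|Qw\|^2\lesssim g+\alpha^2/g+\beta\lesssim g$. ∎

### C. Perturbation of a Smooth Filter

**Lemma B.1.** *Let $\hat S$ be $(\alpha,\beta)$-accurate for $S$, and fix $0<\eta\le\theta$. Put $T:=(\theta I-S)/\eta$ and $\hat T:=(\theta I-\hat S)/\eta$. For every fixed $v$ with $\|v\|\le1$,*
$$\mathbb E\|(\chi(\hat T)-\chi(T))v\|^2\lesssim(\alpha^2+\beta\theta)/\eta^2.$$

*Proof.* Let $\psi(t):=(t+\mathrm i)\chi(t)$ and $w:=(T+\mathrm iI)^{-1}v$. Then
$$(\chi(\hat T)-\chi(T))v=(\psi(\hat T)-\psi(T))w-\chi(\hat T)(\hat T-T)w.$$
The function $\psi$ is $C^3$ with compact support. Hence $\psi(t)=\int\tilde\psi(s)e^{\mathrm ist}ds$ with $\int|s\tilde\psi(s)|\,ds\lesssim1$. Duhamel's formula reads
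$$(e^{\mathrm is\hat T}-e^{\mathrm isT})w=\mathrm i\int_0^se^{\mathrm i(s-s')\hat T}(\hat T-T)e^{\mathrm is'T}w\,ds'.$$

By Minkowski's inequality, it therefore suffices to bound $\mathbb E\|(\hat T-T)e^{\mathrm is'T}w\|^2$ uniformly in $s'$. The operator $e^{\mathrm is'T}$ is deterministic, unitary and commutes with $S$. By (4), this expectation is at most $(\alpha^2\|w\|^2+\beta\langle w,Sw\rangle)/\eta^2$.

We have $\|w\|\le1$. Since $S=\theta I-\eta T$ and $|t|/(1+t^2)\le1/2$, we also have $\langle w,Sw\rangle\le\theta+\eta/2\le2\theta$. ∎

### D. Proof of Lemma 6.3

Write $\Xi_l:=\hat S_l-S$. Weyl's inequality with the index $\lceil p/2\rceil\ge D/16$ gives $\theta\le16/D+4\|\Xi_0\|_F/\sqrt D$. Put $\kappa^2:=\alpha^2+\beta\theta_+$. By (5) and $\beta\le D\alpha^2$,
$$\mathbb E\,\theta_+\lesssim1/D+\alpha,\qquad\mathbb E\,\kappa^2\lesssim\alpha(\alpha+\beta).\tag{7}$$

Let $(\lambda_i,u_i)_{i\le k}$ be the top eigenpairs of $S$, and let $\mathcal I:=\{i\le k:\lambda_i>\theta\}$. Put
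$$F_0:=P_V,\qquad v_i:=F_L\cdots F_1F_0u_i,\qquad Z:=\sum_{i\in\mathcal I}v_iv_i^\top.$$
Every $F_l$ satisfies $0\preceq F_l\preceq I$, and every $v_i$ lies in $W'$. So $0\preceq Z\preceq P_{W'}$ and $\operatorname{tr}Z\le k$. With $\theta':=\lambda_k(S_{W'})$,
$$\begin{aligned}f_k(S_{W'})&=k\theta'+\operatorname{tr}(S_{W'}-\theta'I)_+\\&\ge k\theta'+\langle Z,S-\theta'I\rangle\\&\ge k\theta+\langle Z,S-\theta I\rangle-k(\theta-\theta')_+.\end{aligned}$$
On the other hand, $f_k(S)\le k\theta+\sum_{i\in\mathcal I}(\lambda_i-\theta)$.

Let $H:=(\theta I-S)_+$. For $i\in\mathcal I$ we have $S-\theta I\succeq(\lambda_i-\theta)u_iu_i^\top-H$. Using $1-t^2\le2(1-t)$, we obtain
$$f_k(S)-f_k(S_{W'})\le k\underbrace{(\theta-\theta')_+}_{\text{(T1)}}+\sum_{i\in\mathcal I}\Big[2\underbrace{(\lambda_i-\theta)(1-\langle u_i,v_i\rangle)}_{\text{(T2)}}+\underbrace{\langle v_i,Hv_i\rangle}_{\text{(T3)}}\Big].\tag{8}$$
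It suffices to show that each marked term has expectation $O(\alpha+\beta)$. We regard (T2) and (T3) as zero when $i\notin\mathcal I$.

*1) Bound on (T1).* We have $V\subseteq W'$ and $S_V\succeq\theta I-(\Xi_0)_V$. By interlacing,
$$\theta'\ge\lambda_k(S_V)\ge\theta-\|\Xi_0\|_F/\sqrt{p-k+1}.$$
Since $p-k+1\ge D/8$, (5) gives $\mathbb E\,\text{(T1)}\lesssim\alpha$.

*2) Bound on (T2).* Fix $i$ and drop it from the notation. Work on the event $\Delta:=\lambda-\theta>0$, which is determined by $\hat S_0$. Let $v^{(l)}:=F_l\cdots F_0u$ and $v^{(-1)}:=u$. Define
$$\zeta_l:=\langle u,(I-F_l)u\rangle^{1/2}\ge\|(I-F_l)u\|.$$

The identity $v^{(l)}-u=F_l(v^{(l-1)}-u)-(I-F_l)u$ gives $\|v^{(l)}-u\|\le\sum_{j\le l}\zeta_j$. Therefore
$$\langle u,v^{(l-1)}-v^{(l)}\rangle=\langle(I-F_l)u,v^{(l-1)}\rangle\le\zeta_l^2+\zeta_l\sum_{j<l}\zeta_j.$$
Summing over $l$ yields $1-\langle u,v\rangle\le(\sum_{l=0}^L\zeta_l)^2$, and so
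$$\text{(T2)}\le2\Delta\zeta_0^2+2\Big(\sum_{l=1}^L\sqrt\Delta\,\zeta_l\Big)^2.\tag{9}$$

Consider the first term. We have $(\hat S_0-\lambda I)u=\Xi_0u$ and $I-F_0\preceq(\hat S_0-\lambda I)^2/\Delta^2$. Thus $\zeta_0\le\min\{1,\|\Xi_0u\|/\Delta\}$.

Put $Y:=\|\Xi_0u\|^2/(\alpha^2+\beta\lambda)$. Then $\mathbb EY\le1$ and $\|\Xi_0u\|^2\le Y(\kappa^2+\beta\Delta)$, so
$$\Delta\zeta_0^2\le\min\{\Delta,Y\kappa^2/\Delta\}+Y\beta\le\kappa\sqrt Y+Y\beta.$$
By Cauchy–Schwarz and (7), the right side has expectation $O(\alpha+\beta)$.

For the second term, $\chi_l$ vanishes above $\theta-\eta_l/2$. The same reasoning gives $\zeta_l\le2\|\Xi_lu\|/(\Delta+\eta_l)$ for $l\ge1$. Write $[X]_2:=(\mathbb E[X^2\mid\hat S_0])^{1/2}$. By accuracy and independence, $[\|\Xi_lu\|]_2\le2^{l/4}(\kappa+\sqrt{\beta\Delta})$. Hence
$$\sum_{l=1}^L\big[\sqrt\Delta\,\zeta_l\big]_2\le\sum_{l=1}^L2^{l/4}\left(\frac\kappa{\sqrt{\eta_l}}+2\sqrt\beta\right)\lesssim\frac{\kappa}{\sqrt\alpha}+2^{L/4}\sqrt\beta.$$
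Since $2^{L/2}\le1+\theta_+/\alpha$, the square of the right side is $O(\kappa^2/\alpha+\beta)$. Minkowski's inequality, (7) and (9) now give $\mathbb E\,\text{(T2)}\lesssim\alpha+\beta$.

*3) Bound on (T3).* For $1\le l\le L$, let $Q_l$ be the spectral projector of $S$ for the interval $(\theta-2\eta_l,\theta-\eta_l]$. These intervals cover $[0,\theta-2\alpha]$, and $S\succeq0$. Therefore
$$H\preceq2\alpha I+\sum_{l=1}^L2\eta_lQ_l.$$

Let $\delta_j:=\|(\chi_j(\hat S_j)-\chi_j(S))v^{(j-1)}\|$. Then $v^{(j)}$ differs from $(I-\chi_j(S))v^{(j-1)}$ by a vector of norm $\delta_j$. The contractions $I-\chi_j(S)$ commute with $Q_l$, and $Q_l(I-\chi_l(S))=0$. Thus the $l$th filter erases all earlier error in its band, and
$$\|Q_lv\|\le\sum_{j=l}^L\delta_j.$$

The estimate $\hat S_j$ is independent of $(\theta,v^{(j-1)})$, and $\eta_j\le\theta$. Lemma B.1 gives $[\delta_j]_2\lesssim2^{j/4}\kappa/\eta_j=2^{-3j/4}\kappa/\alpha$. Consequently
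$$\mathbb E[\text{(T3)}\mid\hat S_0]\lesssim\alpha+\sum_{l\ge1}2^l\alpha\cdot2^{-3l/2}\frac{\kappa^2}{\alpha^2}\lesssim\frac{\kappa^2}\alpha.$$
By (7), $\mathbb E\,\text{(T3)}\lesssim\alpha+\beta$. Substituting the three bounds into (8) proves the lemma. ∎

## References

[1] A. Gonen, D. Rosenbaum, Y. C. Eldar and S. Shalev-Shwartz. Subspace learning with partial information. *JMLR*, 17, 2016. arXiv:1402.4844.

[2] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 51, 2005.

[3] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20, 2014.

[4] C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 49, 2021.

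[5] S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.

[6] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

[7] W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

[8] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 12, 2011.

[9] D. Kukliansky and O. Shamir. Attribute efficient linear regression with distribution-dependent sampling. *ICML*, 2015.

[10] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *JMLR*, 16, 2015.

[11] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[12] A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 71, 2016.

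[13] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

[14] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *ISIT*, 2019.

[15] J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.
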